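# Conjugacy Classes of Transcripts in Time Series: An Efficiency Bound for Cayley-Type Dependence Tests

Claude

*Autonomous unpublished manuscript*

## Abstract

Transcripts between successive ordinal patterns (OPs), together with the Cayley and Kendall distances, were recently used to test for serial dependence with OPs of length 3. We determine how far the Cayley-based tests can be improved by taking a large length $m$ and using the frequencies of all conjugacy classes of transcripts. Throughout, the series length tends to infinity before $m$ does. For every fixed local alternative whose score involves two consecutive observations, the best attainable Pitman efficiency tends to zero as $m\to\infty$. If the score is a polynomial in the normal scores, the efficiency is at most $(\log m)^C/m$ for large $m$. For Gaussian AR(1) alternatives, the mean Cayley distance attains this bound up to logarithmic factors, so the optimal efficiency is $m^{-1+o(1)}$.

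## 1 Introduction

The ordinal patterns (OPs) of Bandt and Pompe (2002) turn a real-valued time series into a series of permutations. Monetti et al. (2009) made use of the group structure by considering the transcript, which carries one OP into another. Weiß and Amigó (2026a) derived the null asymptotics of transcripts and of the Cayley and Kendall distances for length $m=3$, and obtained distribution-free dependence tests.

In their simulations, the Cayley distance was inferior to the Kendall distance for autoregressions, but gave the best ordinal tests for an ARCH process. Two ways of improving it suggest themselves. One may increase $m$. One may also use the whole cycle type of the transcript, of which the Cayley distance retains only the number of cycles. The cycle type also determines the period (or order) classes reviewed by Amigó and Dale (2026), and every bi-invariant distance between the two OPs.

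We show that these two steps together cannot give an efficient test for large $m$. Against local alternatives with a lag-one score, the efficiency of the best test based on cycle-type frequencies tends to zero. Against Gaussian AR(1) alternatives it is $m^{-1+o(1)}$, and the mean Cayley distance is already optimal up to logarithmic factors. Informally, a short cycle appears when the series returns to a value adjacent to an earlier one. Such a coincidence stays in the sliding window for about $m$ steps, which inflates the variance.

To our knowledge, earlier evidence on the power of Cayley-based serial tests is numerical; on that basis, Weiß and Amigó (2026b) omit the Cayley distance from their control charts. Hallin et al. (1985) and Ferguson et al. (2000) study efficiencies of serial statistics based on global ranks, and Baringhaus and Grübel (2026) treat pattern-based tests for bivariate samples. A related lack of local power is known for Chatterjee's rank correlation (Shi et al., 2022). The difficulty here is that the bound must hold simultaneously for all functions of the cycle type.

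Section 2 fixes the setting and states the main theorem. Section 3 computes the conditional mean of the score given the cycle type. Section 4 bounds the asymptotic variance from below, constructs a statistic of near-returns that imitates the score, and proves the theorem. Section 5 concludes.

## 2 Preliminaries

### 2.1 Transcripts, conjugacy classes, and distances

Let $\pi_t\in S_m$ list the positions of $(X_t,\dots,X_{t+m-1})$ in ascending order of their values. The transcript $\tau_t$ is the permutation $i\mapsto\pi_t^{-1}(\pi_{t+1}(i))$. Products of permutations act from right to left. The Cayley distance $d_{\rm C}$ between $\pi_t$ and $\pi_{t+1}$ is $m$ minus the number of cycles of $\tau_t$.

All moments refer to the null hypothesis that $(X_t)$ is i.i.d. and continuously distributed. We may then replace $X_t$ by its uniform transform $U_t$. For a function $\psi$ on $S_m$ that is constant on conjugacy classes (a *class function*), put
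$$F=\psi(\tau_0),\qquad \sigma^2=\sum_{t\in\mathbb Z}\operatorname{Cov}\big(\psi(\tau_0),\psi(\tau_t)\big).$$
We write $\|\cdot\|$ for the $L^2$-norm and $\Phi$ for the standard normal distribution function.

### 2.2 Local alternatives and efficiency

A *score* is a non-zero $h\in L^2([0,1]^2)$ whose integral in each variable vanishes. We consider local alternatives whose log-likelihood ratio for $n$ observations is
$$\frac{\phi}{\sqrt n}\sum_t h(U_t,U_{t+1})-\frac{\phi^2}{2}\|h\|^2+o_P(1).$$
Put $x=\Phi^{-1}(u)$ and $y=\Phi^{-1}(v)$. The Gaussian AR(1) model with parameter $\phi/\sqrt n$ has $h(u,v)=xy$. The score of the unit-variance Gaussian ARCH(1) model is $(x^2-1)(y^2-1)/2$. Define
$$S=\sum_{t=0}^{m-1}h(U_t,U_{t+1}),\qquad e_m(\psi,h)=\frac{\operatorname{Cov}(F,S)^2}{\sigma^2\|h\|^2},\qquad e_m(h)=\sup_\psi e_m(\psi,h),$$
where the supremum is over class functions with $\sigma>0$. Since $\operatorname{Cov}(F,S)$ is the long-run covariance of $\psi(\tau_t)$ and $h(U_t,U_{t+1})$, we have $e_m(h)\le1$. By Le Cam's third lemma, $e_m(\psi,h)$ is the Pitman efficiency of the sample mean of $\psi(\tau_t)$ relative to the optimal parametric test.

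The number $e_m(h)$ also limits nonlinear tests. Let $\hat{\boldsymbol p}$ be the vector of class frequencies and $\boldsymbol p$ its null mean. Then $\sqrt n(\hat{\boldsymbol p}-\boldsymbol p)$ has a normal limit, which the alternative shifts by a vector of Mahalanobis length $|\phi|\|h\|\sqrt{e_m(h)}$. Consider a test of asymptotic level $\alpha$ that asymptotically rejects when this normalized vector lies in a fixed continuity set. By the Neyman–Pearson lemma, its limiting power is at most
$$\Phi\Big(|\phi|\,\|h\|\sqrt{e_m(h)}-\Phi^{-1}(1-\alpha)\Big).$$
This covers the mean, deviance and Pearson tests for the Cayley distance in Weiß and Amigó (2026a), and their analogues for any $m$.

**2.1 Theorem.** *Let $h$ be a score.*

*(a) As $m\to\infty$, $e_m(h)\to0$.*

*(b) If $h$ is a polynomial in $\Phi^{-1}(u)$ and $\Phi^{-1}(v)$, there is $C=C(h)$ such that $e_m(h)\le(\log m)^C/m$ for all large $m$.*

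*(c) If $h(u,v)=a(u)a(v)$ with $a$ a polynomial in $\Phi^{-1}$, there is $c_0=c_0(h)>0$ such that $e_m(d_{\rm C},h)\ge c_0/(m\log m)$ for all large $m$. Hence $e_m(h)=m^{-1+o(1)}$.*

**2.2 Example.** For a Gaussian AR(1) process with parameter $\varphi$, the mean Kendall distance for $m=3$ is $\{2\arccos\frac{\varphi-1}2+\arccos\frac\varphi2\}/\pi$. Its asymptotic null variance is $59/60$ (Weiß and Amigó, 2026a), so its efficiency is $\frac{60}{59}(\frac2{\sqrt3}+\frac12)^2/\pi^2\approx0.282$. For all large $m$, it is therefore more efficient than every test covered above.

## 3 Distributional Properties of Cycle Types

### 3.1 Transcripts as Products of Two Cycles

Let $I$ be the closed interval between $U_0$ and $U_m$, and let $\lambda$ be its length. Let $w=(t_1,\dots,t_{k-1})$ list the times in $\{1,\dots,m-1\}$ with values in $I$, in the order in which these values are met from $U_0$ to $U_m$. Write
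$$Q=\{t_1,\dots,t_{k-1}\},\qquad \ell=k/m,\qquad \bar k=m+1-k.$$
Counting orderings shows that $w$ has probability $p(w)=2(m-|w|)!/(m+1)!$. Thus $k$ has probability $2\bar k/(m(m+1))$. Given $k$, the length $\lambda$ is $\mathrm{Beta}(k,\bar k+1)$.

**3.1 Proposition.** *Let $\gamma(t)=t+1$ on $\mathbb Z_m$, and let $c$ be the cycle $(0\ t_1\ \cdots\ t_{k-1})$. The cycle type $T$ of $\tau_0$ is that of $\rho=c^{-1}\gamma$.*

**Proof:** Match each time in $\{0,\dots,m-1\}$ with the time of equal rank in $\{1,\dots,m\}$. This sends $0\mapsto t_1\mapsto\dots\mapsto t_{k-1}\mapsto m$ and fixes all other times. On window positions, the matching is $\pi_1\pi_0^{-1}=\gamma^{-1}c=\rho^{-1}$, and this is conjugate to $\tau_0$. #

Encoding a word by two cycles is familiar from genome rearrangements; see Doignon and Labarre (2007).

Now rename the points of $\mathbb Z_m$ by an independent uniform permutation. Let $K$ be the image of $Q\cup\{0\}$, call the image of $0$ the *root*, and write $x+j$ for $\gamma^jx$. Let $\gamma_K$ be the first-return map of $\gamma$ to $K$, with return times $R_x$. Then $\xi=c^{-1}\gamma_K$ is the first-return map of $\rho$, with the same return times. The cycle lengths of $\rho$ are the sums of the $R_x$ over the cycles of $\xi$.

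Let $q(\xi)$ be the probability that a uniform $k$-cycle times $\xi$ is a $k$-cycle. Given $k$, the triple $(\gamma,K,c)$ is uniform, and the following facts hold.

- **(F1)** Given $(\gamma,K,c)$, the root is uniform on $K$.
- **(F2)** Given $K$, the maps $c$ and $\gamma_K$ are independent uniform $k$-cycles, and $(R_x)$ is an independent uniform composition of $m$.
- **(F3)** Given $(\rho,K)$, $c$ is uniform among the $k$-cycles for which $c\xi$ is a $k$-cycle. Given $(\rho,k)$, the probability of $K$ is proportional to $q(\xi)$, where we put $q=0$ if $K$ misses a cycle of $\rho$.

Let $r$ be the number of cycles, let $\mathcal R$ be the multiset of return times, and put
$$\begin{aligned}f_1&=\#\{x:\xi x=x,\ R_x=1\},& f_2&=\#\{x:\xi x=x,\ R_x\ge2\},\\ N&=\#\{x:R_x=1\},& N_2&=\#\{x:R_x=1,\ \xi^2x=x\ne\xi x\}.\end{aligned}$$
By Stanley (2011, Corollary 3.4), $r$ given $k$ is distributed as the number of cycles of a uniform odd permutation of $k+1$ points. Hence
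$$\bar r_k:=E[r|k]=\sum_{i\le k+1}\frac1i+O(k^{-2}),\qquad\operatorname{Var}r=O(\log m),\qquad E\,2^r=O(m).\tag{1}$$

**Conventions.** Let $m$ be large and $L=\lceil\log^2m\rceil$. The symbol $\tilde O$ hides a fixed power of $\log m$, which may depend on $h$. A quantity is *negligible* if it is $O(m^{-A})$ for every $A$. All variables below have polynomially bounded fourth moments, so events of negligible probability can be ignored in $L^2$-estimates. In particular, by (1) and (F2) we may assume $r\le L$ and $\max R_x\le L/\ell$.

A variable is *small* if its norm is $\tilde O(1/m)$. By (F2), $E[f_1^2+N_2^2|k]=\tilde O(\ell)$ and $E[N^2|k]=O(k^4/m^2+k^2/m)$. Averaging over $k$ shows that
$$1/\bar k,\quad(km)^{-1/2},\quad f_1/k,\quad N_2/k,\quad N/k^2\quad\text{are small.}\tag{2}$$

### 3.2 Random Factorizations

**3.2 Lemma.** *If the even permutation $\xi$ has $\nu\ge1$ non-fixed points, forming $r'$ cycles, then $q(\xi)=2/(\nu+1)+O(r'/\nu^3)$.*

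**Proof:** The formula of Boccara (1980), as quoted by Stanley (2011), is
$$q(\xi)=\int_0^1\prod_C\big((1-y)^{|C|}-(-y)^{|C|}\big)\,dy,$$
where $C$ runs over the cycles. Fixed points contribute the factor 1, and the integrand is symmetric about $1/2$. On $[0,1/2]$ it differs from $(1-y)^\nu$ by at most $4r'y^2((1-y)^2+y^2)^{\nu/2}\le4r'y^2e^{-\nu y/2}$. Integrating gives the claim. #

**3.3 Lemma.** *Let $k$ be large and let $\xi$ be an even permutation of $k$ points with $r\le k^{1/4}$ cycles. Let $c$ be uniform among the $k$-cycles for which $c\xi$ is a $k$-cycle.*

*(a) Let $\xi x\ne x$, and define $d\in\{1,\dots,k-1\}$ by $c^dx=\xi x$. The total variation distance between the law of $d$ and the uniform law on $\{1,\dots,k-2\}$ is $O(r^3/k^2+\mathbb 1\{\xi^2x=x\}/k)$.*

*(b) Let $1\le s\le k/10$ and $z\ne x$, with $z\ne\xi x$ if $s=1$. Put $y_i=(c\xi)^ix$. For every function $u$ with $|u|\le1$,*
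$$E\big[\mathbb 1\{y_s=z\}\,u(y_1,\dots,y_{s-1})\big]=\frac{\bar u+O((s+r)/k)}{k-1},$$
*where $\bar u$ is the average of $u$ over tuples of distinct points other than $x,z$.*

**Proof:** (a) Without the conditioning, $d$ is uniform. The value $d=k-1$ is excluded, since it makes $c\xi$ fix $x$. For the other values, put $x'=\xi x$, $y=cx'$ and
$$\xi'=(x\ x')\,\xi,\qquad c'=(x\ y)\,c\,(x\ x').$$
Both maps fix $x$, and we regard them as permutations of the other $\kappa=k-1$ points. Given $d$, the unconditioned $c'$ is uniform among permutations with two cycles, the one through $x'$ having length $d$. Moreover, $c\xi$ is a $k$-cycle if and only if $c'\xi'$ is a $\kappa$-cycle. The required law is proportional to the probability $p_d$ of this event.

We compute $p_d$ with generalized characters, in the sense of Strahov (2007). Let $V$ be the standard representation of $S_\kappa$. The indicator of the $\kappa$-cycles is $\kappa^{-1}\det(1-g|_V)$. Let $e\in V$ be a unit vector fixed by the stabilizer of $x'$, and let $V'=e^\perp$. Under this stabilizer, $\Lambda^iV$ is the sum of the inequivalent irreducible modules $\Lambda^iV'$ and $e\wedge\Lambda^{i-1}V'$. Let $\chi_i'(g)$ and $\chi_i''(g)$ be the traces of the two diagonal blocks of $g$. Schur's lemma gives
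$$\kappa p_d=\sum_{i=0}^{\kappa-1}(-1)^i\left[\frac{\chi_i'(c')\chi_i'(\xi')}{\binom{\kappa-2}{i}}+\frac{\chi_i''(c')\chi_i''(\xi')}{\binom{\kappa-2}{i-1}}\right],\tag{3}$$
with empty blocks omitted. Since $c'\xi'$ has the sign of a $\kappa$-cycle, terms $i$ and $\kappa-1-i$ agree.

Put $P_g(t)=\det(1-tg|_V)=\prod_C(1-t^{|C|})/(1-t)$. By Cramer's rule,
$$\sum_i(-t)^i(\chi_i'+\chi_i'')(g)=P_g(t),\qquad\sum_i(-t)^i\chi_i''(g)=-P_g(t)\sum_{j\ge1}\langle e,g^je\rangle t^j.$$
Here $\langle e,g^je\rangle$ equals $1$ if $g^jx'=x'$, and $-1/(\kappa-1)$ otherwise. So both traces are bounded in modulus by $4(i+1)$ at $c'$, and by $(i+1)\min\{2^r,(r+1)^i\}$ at $\xi'$.

The terms of (3) with $3\le i\le(\kappa-1)/2$ therefore sum to $O(r^3/k^2)$: use $(r+1)^i$ for $i\le r+4$ and $2^r$ afterwards. For $3\le d\le\kappa-2$, term $i=2$ is $O(r^2/k^2)$, because $\chi_2''(c')=O(1/k)$. For these $d$, term $i=1$ is $O(r/k)$ and does not depend on $d$. Term $i=0$ is 1.

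For the three remaining values of $d$, terms 1 and 2 are $O(r^2/k)$. The one exception is $d=1$ with $\xi'x'=x'$, that is, $\xi^2x=x$, where term 1 is $O(1)$. Normalizing proves (a).

(b) Let $y\notin\{x,\xi x\}$. Deleting $y$ from both $c$ and $c\xi$ is a bijection from the solutions with $c\xi x=y$ to the solutions for $\xi'=(\xi x\ \ y)\,\xi\,(x\ y)$ on the other $k-1$ points. The permutation $\xi'$ is even and has at most two new fixed points. Also, $\xi'x=\xi y$ unless $\xi y=y$.

Prescribe distinct $y_1,\dots,y_s=z$ and delete them in turn. If no step uses the forbidden current image of $x$, Lemma 3.2 shows that this path has probability
$$\frac{(k-s-1)!}{(k-1)!}\big(1+O((s+r)/k)\big).$$
Otherwise its probability is zero. For a uniformly chosen tuple, each of the first $s-1$ steps is forbidden with probability $O(1/k)$. If $s\ge2$, the last step is forbidden for at most $1+r+2s$ choices of $y_{s-1}$. This proves (b). #

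### 3.3 Conditional Mean of the Score

We first relate $N$, which counts consecutive visits to $I$, to the fixed points of $\xi$.

**3.4 Proposition.** *The following variable is small:*
$$E\Big[N-\tfrac{k(k-1)}{m-1}-(1-\ell)^2f_1+\ell(1-\ell)f_2\ \Big|\ T,k\Big].$$

**Proof:** On $k<L^4$, each term is small by (2). Otherwise, fix $\rho$ with $r\le L$ and fix $k$. All $f_1$ fixed points of $\rho$ lie in $K$. Discard them, and put $m'=m-f_1$, $k'=k-f_1$, $N'=N-f_1$.

A *swap* replaces a remaining point $x\in K$ by a point $y\notin K$. Stars denote values after the swap, and $\Delta=N^*-N$. Since $N'$ counts the remaining $x$ with $x,\rho x\in K$, counting pair by pair gives
$$\sum_{\rm swaps}\Delta=2k'(k'-1)-2(m'-1)N'.\tag{4}$$
Let $u=u(K)\ge0$. By antisymmetry, $\Delta\min(uq,u^*q^*)$ sums to zero over all $K$ and all swaps. So (F3) yields
$$E\Big[u\sum\Delta\ \Big|\ \rho,k\Big]=E\Big[\sum\Delta\,(u-u^*q^*/q)_+\ \Big|\ \rho,k\Big].\tag{5}$$

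Let $\nu(z)=\mathbb 1\{\rho z\in K\}+\mathbb 1\{\rho^{-1}z\in K\}$. Then $|\Delta|\le\nu(x)+\nu(y)$, $\sum_x\nu(x)=2N'$ and $\sum_y\nu(y)=2(k-N)$. With Lemma 3.2, we distinguish three kinds of swap.

1. If $q^*=0$, then $x$ is the only point of $K$ in its cycle and $y$ lies in another cycle. Here $\Delta=\nu(y)$, and these values sum to $2f_2(k-N-1)$.
2. Suppose $q^*>0$ and $f_2^*\ne f_2$. Then the cycle of $x$ contains two points of $K$, or that of $y$ contains one. Here $q^*/q=1+\tilde O(1/k)$ and $\sum|\Delta|=\tilde O(mN_2+k+Nm/k)$.
3. For all other swaps, $q^*/q=1+\tilde O(k^{-2})$ and $\sum|\Delta|=O(Nm+k^2)$.

Taking $u=1$ in (5) and using (2) and (4), we obtain
$$E[N'|\rho,k]=\frac{k'(k'-1)-E[f_2(k-N-1)|\rho,k]}{m'-1}+\text{small}.$$
Taking $u=f_2$ makes (5) of size $\tilde O(m)$, so $E[f_2(N-m\ell^2)|\rho,k]=\tilde O(1)$. Finally,
$$\frac{k'(k'-1)}{m'-1}=\frac{k(k-1)}{m-1}-(2\ell-\ell^2)f_1+\tilde O(1/m).$$
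These three relations prove the claim. #

From now on, let $h(u,v)=a(u)b(v)$, where $a,b$ are polynomials in $\Phi^{-1}$ with mean zero. Put
$$H(I)=\iint_{I\times I}h,\qquad\bar H(\lambda)=\int_0^{1-\lambda}H([x,x+\lambda])\,dx,\qquad\Theta(\lambda)=\frac{\bar H(\lambda)}{\lambda^2(1-\lambda)^3}.$$
Thus $E[H(I)|\lambda]=\lambda^2(1-\lambda)^2\Theta(\lambda)$. Let $A,B$ be the primitives of $a,b$ that vanish at 0 and 1. Differentiation shows that $\bar H$ and $\bar H'$ vanish at 0 and 1, and that
$$\bar H''(\lambda)=(AB)'(1-\lambda)-(AB)'(\lambda)+\int_0^{1-\lambda}\big[a(x)b(x+\lambda)+b(x)a(x+\lambda)\big]dx.$$
The functions $a,b$ are smooth on $(0,1)$ and grow at most like a power of a logarithm at the ends. So $\bar H$ is smooth on $(0,1)$, and $\bar H''/(1-\lambda)$, $\Theta$ and $\lambda(1-\lambda)\Theta'$ are all $O(\log^C\frac e{1-\lambda})$ for some $C$.

Integration by parts in the beta law gives $\operatorname{Cov}(\lambda,\Theta|k)=E[\lambda(1-\lambda)\Theta'|k]/(m+2)$. Hence, for each fixed quadratic polynomial $P$,
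$$E[P(\lambda)\Theta|k]=P(\ell)E[\Theta|k]+\tilde O(1/m).\tag{6}$$
Define $\omega_k=-E[\lambda(1-\lambda)\Theta|k]$, which is $O(\ell)$.

Call two of the values $U_0,\dots,U_m$ *adjacent* if their ranks differ by one. Let $S'$ be $S$ without the terms in which $U_t,U_{t+1}$ are adjacent and both lie in $I$. Let $\eta_k$ be the conditional mean, given $k$, of the average of $h$ over the $k$ adjacent pairs in $I$, directed from $U_0$ to $U_m$.

**3.5 Proposition.** *(a) There are functions $y_k$ and $\theta_k=E[\Theta|k]+\tilde O(1/k)$ of $k$ such that*
$$E[S|\rho,K]=y_k+\theta_k\big(N-(1-\ell)^2f_1\big)+\eta_kf_1+\text{small}.$$

*(b) Up to a small variable, $E[S'-\omega_kf_2|T,k]$ is a function of $k$.*

*(c) $\|E[S|k]\|=O(m^{-1/2})$.*

**Proof:** (a) Regard $S$ as a sum over the edges $x\to x+1$. Given $(\gamma,K,c)$, each edge has conditional mean $\tilde O(1)$. By (F1), an edge with both ends in $K$ has a mean $\eta(d)$ that depends only on $k$ and on the number $d\in\{0,\dots,k-2\}$ with $c^dx=\xi x$. Here $\eta(0)=\eta_k$.

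The other edges have means that depend only on $k$ and on which ends lie in $K$. There are $2(k-N)$ edges with one end in $K$ and $m-2k+N$ with none. This settles the case $k<L^4$, where $N$ is small.

Let $k\ge L^4$. By (F3), Lemma 3.3(a) and (2), each $\eta(d)$ with $d\ge1$ can be replaced by the average $\bar\eta$ over $1\le d\le k-2$, with a small total error given $(\rho,K)$. The integrals of $h$ over $I\times I^c$ and $I^c\times I$ are $-H(I)$, and that over $I^c\times I^c$ is $H(I)$. The root and the value $d=0$ have weight $O(1/k)$. So, up to $\tilde O(1/k)$, the means for two, one and no ends in $K$ are
$$E[H(I)/\lambda^2|k],\qquad-E[H(I)/(\lambda(1-\lambda))|k],\qquad E[H(I)/(1-\lambda)^2|k].$$
The coefficient of $N$ is therefore $\theta_k=E[\Theta|k]+\tilde O(1/k)$, and that of $f_1$ is $\eta_k-\bar\eta$. By (6), $\bar\eta=\theta_k(1-\ell)^2+\tilde O(1/k)$. Since $f_1/k$ is small, (a) follows.

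(b) For $S'$, the value $\eta(0)$ becomes zero, and $\bar\eta$ changes by $\tilde O(1/k)$. So (a) holds for $S'$ without the term $\eta_kf_1$. Apply Proposition 3.4, and note that $-\theta_k\ell(1-\ell)=\omega_k+\tilde O(1/m)$ by (6).

(c) Let $\beta(\lambda)=\binom{m-1}{i}\lambda^i(1-\lambda)^{m-1-i}$. For $1\le t\le m-2$,
$$E[h(U_t,U_{t+1})\mathbb 1\{k=i+1\}|I]=\frac{H(I)\beta''(\lambda)}{(m-1)(m-2)}.$$
After two integrations by parts, these terms contribute $E[\bar H''(\lambda)/(1-\lambda)|k]/(m-1)=\tilde O(1/m)$ to $E[S|k]$. By exchangeability, $h(U_0,U_1)$ may be replaced by $(m-1)^{-1}\sum_{t=1}^{m-1}h(U_0,U_t)$, which has norm $\|h\|/\sqrt{m-1}$. The last edge is treated alike. #

## 4 Asymptotics of Class Statistics

### 4.1 Lower Bounds for the Asymptotic Variance

We use the inequality of Efron and Stein (1981) in the following form. If $X$ is a function of independent variables and $X^{[t]}$ does not depend on the $t$th one, then $\operatorname{Var}X\le\sum_t\|X-X^{[t]}\|^2$. The next lemma is an instance of the standard coupling bound for eigenvalues (Chen, 1998).

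**4.1 Lemma.** *Let $(\mathcal X,\mathcal Y)$ be an exchangeable pair of subsets of a finite set, with $\mathcal X$ of full support. Suppose $\mathcal Y=\mathcal Z\setminus\mathcal X$, where $\mathcal Z$ is independent of $\mathcal X$ and contains each point with probability $p$. Let $A,B\in L^2$ be independent given $(\mathcal X,\mathcal Y)$, with conditional means depending only on $\mathcal X$ and only on $\mathcal Y$, respectively. Then*
$$\operatorname{Var}(A-B)\ge(1-p)(\operatorname{Var}A+\operatorname{Var}B).$$

**Proof:** The operator $u\mapsto E[u(\mathcal Y)|\mathcal X]$ is self-adjoint. It contracts Lipschitz constants for the Hamming metric by the factor $p$. So its eigenvalues on centred functions have modulus at most $p$, and $\operatorname{Cov}(A,B)\le p\sqrt{\operatorname{Var}A\operatorname{Var}B}$. #

**4.2 Proposition.** *There is an absolute constant $C_0$ such that, for every class function:*

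*(a) $\operatorname{Var}E[F|Q]\le C_0\sigma^2$;*

*(b) $\operatorname{Var}F\le C_0m\sigma^2$;*

*(c) $|\operatorname{Cov}(F,G)|\le\sigma\|G-G^{[m]}\|$ whenever $G\in L^2$ is invariant under cyclic shifts of $(U_0,\dots,U_m)$ and $G^{[m]}$ is a function of $U_0,\dots,U_{m-1}$.*

**Proof:** Assume $EF=0$, and let $g(U_0,\dots,U_{m-1})=\sum_{t\ge0}E[\psi(\tau_t)|U_0,\dots,U_{m-1}]$. The decomposition of Gordin (1969) reads
$$F=D+g(U_0,\dots,U_{m-1})-g(U_1,\dots,U_m),\tag{7}$$
where $E[D|U_0,\dots,U_{m-1}]=0$ and $\|D\|=\sigma$. Cyclic invariance gives $E[FG]=E[DG]=E[D(G-G^{[m]})]$, which proves (c).

(a) Write $F(u,v)$ for $F$ with $U_0=u$ and $U_m=v$. Let $O(\sigma)$ refer to the $L^2$-norm over the displayed variables and $U_1,\dots,U_{m-1}$. By (7), $F(u,v)=g_0(u)+g_1(v)+O(\sigma)$, where $g_0,g_1$ also depend on $U_1,\dots,U_{m-1}$. Put $s=g_0+g_1$ and $W(u,v)=F(u,v)+F(v,u)$. Then $W(u,v)=s(u)+s(v)+O(\sigma)$, so
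$$2s(u)=W(u,v)+W(u,v')-W(v,v')+O(\sigma).\tag{8}$$
By Proposition 3.1, $W(u,v)$ depends only on the observations between $u$ and $v$, and its law depends only on $|u-v|$.

For $u\in[\frac13,\frac23]$, average (8) once over $v,v'\in[u,u+\frac13]$ and once over $v,v'\in[u-\frac13,u]$. The two averages of the $W$-terms differ by $O(\sigma)$ and have a common mean $2s_0$, independent of $u$. Apply Lemma 4.1 with $p=\frac12$ to the sets of times in the two intervals. This gives $s=s_0+O(\sigma)$ on the middle third.

Hence $W=2s_0+O(\sigma)$ when both arguments lie in the middle third. By translation, the same holds in each of the other two thirds. Now (8) gives $s=s_0+O(\sigma)$ on $[0,1]$. Since $EW=0$, both $s$ and $W$ are $O(\sigma)$. Finally, $2E[F|Q]=E[W(U_0,U_m)|Q]$, which proves (a).

(b) Write $F=M(w)$. For disjoint words $x,y$, put $\varepsilon(x,y)=M(xy)-M(x)-M(y)$. As $s=O(\sigma)$, we have $F(u,v')-F(u,v)-F(v,v')=O(\sigma)$. The event that $u<v<v'$ and that the two intervals carry the words $x,y$ has probability $p(xy)/(2(m+2))$. Therefore
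$$\sum_{x,y}p(xy)\,\varepsilon(x,y)^2=O(m\sigma^2).\tag{9}$$

Fix a time $t$ and condition on $t\in Q$, so that $w=xty$. The words $x,y$ occupy two of the four cells cut out by $U_0,U_t,U_m$. So Lemma 4.1 applies with $p=\frac13$ to $A=M(xt)-M(x)$ and $B=M(ty)-M(y)$. Let $\bar A_t$ be the conditional mean of $A$. Since $A-B=\varepsilon(x,ty)-\varepsilon(xt,y)$, (9) gives
$$\sum_{x,t,y}p(xty)(A-\bar A_t)^2=O(m\sigma^2).$$
Moreover, $\sum_tp(xty)\le p(xy)$ and
$$M(xty)-M(xy)-\bar A_t=(A-\bar A_t)+\varepsilon(xt,y)-\varepsilon(x,y).$$
The squares of the left side, weighted by $p(xty)$, thus sum to $O(m\sigma^2)$. The quantity $M(xy)+\bar A_t$ does not depend on the position of $t$ in $w$. Given $Q$, the word $w$ is the ordering of independent uniform variables, so the Efron–Stein inequality yields $E\operatorname{Var}(F|Q)=O(m\sigma^2)$. Adding (a) proves (b). #

### 4.2 A Statistic of Near-Returns

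By Proposition 3.5(b), the cycle type sees $S'$ essentially as $\omega_kf_2$. We now construct a cyclically invariant statistic that imitates $S$ but depends little on any single observation.

Let $s$ be symmetric about $1/2$, with $s(0)=s'(0)=0$ and bounded second derivative. Put $z_s=-s''\mathbb 1_{[0,1/2]}$. Then $\int_0^1z_s=0$ and $\int_0^{1-\lambda}\int_x^{x+\lambda}z_s(u)\,du\,dx=s(\lambda)$. Given $\lambda$, the averages of $z_s$ over $I$ and over $I^c$ thus have the means
$$\frac{s(\lambda)}{\lambda(1-\lambda)}\qquad\text{and}\qquad-\frac{s(\lambda)}{(1-\lambda)^2}.\tag{10}$$

Let $J=\lceil m^{2/3}\rceil$ and $\delta_j=4L/j$. Fix a smooth $\zeta$ with $\zeta=1$ on $[0,\frac12]$ and $\zeta=0$ on $[1,\infty)$. Define uniformly bounded functions $a_j,b_j$ as follows.

- For $2\le j\le8L$, let $a_j=z_{s_+}$ and $b_j=z_{s_-}$, where
$$s_\pm(\lambda)=-\frac12\Big[\frac{\bar H(\lambda)-\bar H(1-\lambda)}{1-2\lambda}\pm\big(\bar H(\lambda)+\bar H(1-\lambda)\big)\Big].$$
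These functions satisfy $(1-\lambda)s_+-\lambda s_-=-\bar H$.
- For $8L<j\le J$, let $b_j=0$ and $a_j=z_s$, where $s(\lambda)=-\zeta(\lambda/\delta_j)\bar H(\lambda)/(1-\lambda)$ on $[0,\frac12]$. Then $a_j$ is supported in $[0,\delta_j]$.

Put $v_1=h$ and $v_j(u,u')=a_j(u)+b_j(u')$ for $j\ge2$. With time indices modulo $m+1$, define
$$G=\sum_{t=0}^m\sum_{j=1}^Jv_j(U_t,U_{t+1})\,\mathbb 1\{U_t\text{ and }U_{t+j}\text{ are adjacent}\}.$$
Split $G=G_1+G_2+G_3$. Terms whose adjacent pair lies in $I$ belong to $G_1$ if $j=1$ and to $G_2$ if $j\ge2$. The remaining terms form $G_3$.

**4.3 Lemma.** *The norms of $G-G^{[m]}$ for a suitable $G^{[m]}$, of $E[G|k]-EG$, and of $E[G_i|Q]-E[G_i|k]$ for $i=2,3$ are $\tilde O(m^{-1/2})$.*

**Proof:** Let $X=G$, or let $X\in\{G_2,G_3\}$ and $t\ne0,m$. Obtain $X^{[t]}$ by dropping the terms that contain $U_t$ and ignoring $U_t$ when deciding adjacency. Only $O(1)$ terms change. They come from pairs containing $t$, from the pair separated by $U_t$, and from pairs starting at $t-1$ with $j\le8L$.

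Call a pair *relevant* if its lag is at most $8L$, or if it has lag $j\le J$ and a value below $\delta_j$. Other pairs have weight zero. Given the other observations, let $B_t$ be the set of values of $U_t$ that create or separate a relevant adjacent pair. Outside a negligible event, the following statements hold.

- All spacings of the other observations are at most $L/m$.
- Only $\tilde O(1)$ times $t\pm j$ with $j\le J$ have a value below $\delta_j+L/m$, by Chernoff's bound.
- The other observations form only $\tilde O(1)$ relevant adjacent pairs. Indeed, the pair of ranks $i,i+1$ is relevant only if its lag is $O(Lm/i)$. Reveal the times in rank order, from each end towards the median. The conditional probability of such a lag is $O(L/i)$, so Chernoff's bound applies again.

So $B_t$ has measure $\tilde O(1/m)$, and
$$|X-X^{[t]}|\le\tilde O(1)\big(\mathbb 1\{U_t\in B_t\}+\mathbb 1\{U_{t-1}\in B_{t-1}\}\big).$$
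This gives $\|X-X^{[t]}\|^2=\tilde O(1/m)$, and hence also $\operatorname{Var}E[G|U_0,U_m]=\tilde O(1/m)$.

For $t\ne0,m$, given $(Q,U_0,U_m)$, the value $U_t$ is uniform on $I$ or on $I^c$ and independent of the other values. So $P(U_t\in B_t|Q,U_0,U_m)$ has mean square at most
$$\tilde O(1)\,E\sum_{x\in\{\lambda,1-\lambda\}}x\min\{1,(mx)^{-2}\}=\tilde O(m^{-2}).$$
Apply the Efron–Stein inequality to the indicators $\mathbb 1\{t\in Q\}$, given $U_0,U_m$. The single term involving $B_0$ costs $\tilde O(1/m)$, so
$$\|E[X|Q,U_0,U_m]-E[X|U_0,U_m]\|^2=\tilde O(1/m).$$
The law of $(U_0,U_m)$ given $Q$ depends only on $k$. Conditioning on $Q$ thus gives the remaining claims. #

**4.4 Proposition.** *Up to small variables,*

*(a) $E[G_2-\omega_kf_2|T,\mathcal R]$ is a function of $\mathcal R$;*

*(b) $E[G_3|\gamma,K,c]$ is a function of $(\gamma,K)$.*

**Proof:** (a) *Step 1: averaged weights.* For $2\le j\le J$, let $\alpha_j(R)$ be the conditional mean, given $k$, of the sum of two averages: that of $a_j$ over $I$, and that of $b_j$ over $I$ (if $R=1$) or $I^c$ (if $R\ge2$). Put $\alpha_j=0$ for other $j$, and let $\mu=\min(k,\bar k)/m$. Equation (10) and the tail bounds for the beta law give:

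- $\alpha_j=O(\ell)$ for all $j$, and $\alpha_j=O(\mu)$ for $j>8L$;
- $\alpha_j$ is negligible for $j>8L/\mu$;
- $\alpha_j(R)-\omega_k$ is negligible if $R\ge2$, $2\le j\le\min(J,L/\ell)$ and $k\ge L^4$.

Call the $2k$ ordered pairs $(x,c^{\pm1}x)$ with $x\in K$ *links*. A link has lag $j\in\{1,\dots,m\}$ if its second point is $x+j$. Let $G^\circ$ be the sum of $\alpha_j(R_x)$ over all links.

*Step 2: removing the root.* The links correspond to the ordered adjacent pairs in $I$. Consider a link of lag $j\le J$. If the root is not among $x,\dots,x+j$, its lag in the definition of $G$ is $j$. Otherwise that lag is $j$ or $j+1$. When the root is averaged over $K\setminus\{y\}$, the value at a point $y\in K$ is uniform on $I$.

By (F1), the conditional contribution of the link therefore differs from $\alpha_j(R_x)$ only through roots among $x,\dots,x+j$ and through the factor $(k-1)/k$. For $j\le8L$, the difference is $\tilde O(1/k)$.

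For $j>8L$, a non-zero weight requires the value at $x$ to have rank at most $2m\delta_j$, outside a negligible event. The rank of the lower end of $I$ is uniform on $\bar k$ values. Given the root, the requirement thus has probability $\tilde O(m/(j\bar k))$. It is impossible unless the root is within $2m\delta_j$ steps of $x$ along $c$ or $c^{-1}$. By the hypergeometric tail bound, only $O(L)$ of the points $x,\dots,x+j$ are that close, outside a negligible event.

Let $Z_j$ count the links of lag $j$. In both cases we obtain
$$\big|E[G_2|\gamma,K,c]-G^\circ\big|\le\tilde O\Big(\frac m{k\bar k}\Big)\sum_{j\le J}\frac{Z_j}j.$$
Each link has lag $j$ with probability $O(1/m)$. Two links with different point sets both have lag $j$ with probability $O(m^{-2})$. Hence $E[Z_j^2|k]=O(\ell)$. The difference has conditional norm $\tilde O((km)^{-1/2}+1/\bar k)$, so it is small.

For $k<L^4$, both $G^\circ$ and $\omega_kf_2$ are $O(k\ell)$ and thus small. Assume $k\ge L^4$ from now on.

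*Step 3: conditioning on $(\rho,K)$.* Write a link as $(x,\gamma_K^dx)$ with $1\le d<k$. The links $(x,cx)$ with $d=1$ are exactly those with $\xi x=x$, and they have lag $R_x$. By Step 1, they contribute $\omega_kf_2$ up to a negligible error, unless some $R_x$ exceeds $J$. That requires $\ell<L/J$. The resulting error $\tilde O(\ell)\mathbb 1\{\ell<L/J\}$ has norm $\tilde O(J^{-3/2})$, so it is small.

For the other links we may assume $d\le d_{\max}:=\min(J,20L\ell/\mu)$. Indeed, only lags up to $\min(J,8L/\mu)$ matter, and the hypergeometric tail bound limits the number of visits to $K$ in such a stretch. Note that $d_{\max}+1\le k/10$. With $x_0=\gamma_K^{-1}x$,
$$\gamma_K^dx=cx\iff\gamma_K^{d-1}x=\xi^{-1}x,\qquad\gamma_K^dx=c^{-1}x\iff\gamma_K^{d+1}x_0=\xi x_0.$$
Each remaining link is thus a $\gamma_K$-path between two distinct $\xi$-neighbours. Its weight is a function of the return times along the path. The weight is $O(\ell)$, and it is $O(\mu)$ if $d>8L$.

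Apply Lemma 3.3(b) to each starting point and each $d$. The excluded case with $s=1$ concerns only the at most $2r$ points in 2-cycles of $\xi$. The total error is $\tilde O((\ell+\mu d_{\max}^2)/k)=\tilde O(1/\bar k)$. Each average $\bar u$ depends only on $\mathcal R$ and on the return times at the two ends. Consequently,
$$E[G^\circ|\rho,K]=\omega_kf_2+\frac1{k-1}\sum_{\xi x\ne x}\Psi(R_x,R_{\xi x})+\text{small},\tag{11}$$
where $\Psi$ is determined by $\mathcal R$ and $\sup|\Psi|=\tilde O(\ell+\mu d_{\max})=\tilde O(\ell)$.

*Step 4: conditioning on $(T,\mathcal R)$.* Permuting the return times within the cycles of $\xi$ preserves $T$, $\mathcal R$ and, by (F2), the distribution. So the sum in (11) may be replaced by
$$\sum_C\frac1{|C|}\sum_{x,y\in C}\Psi(R_x,R_y)+O(r\sup|\Psi|).$$
Relative to the empirical law of $\mathcal R$, split $\Psi$ into a constant, two centred functions of one variable, and a doubly centred part $\Psi^\circ$. The constant contributes a function of $\mathcal R$. The one-variable parts sum to zero.

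Given $(\xi,\mathcal R)$, the return times on $C$ are a sample without replacement. By double centring, a product of two off-diagonal terms of $\Psi^\circ$ has mean $O(k^{-1}\sup\Psi^2)$ if they share one index, and $O(k^{-2}\sup\Psi^2)$ if they share none. Each cycle therefore contributes $O(\sup|\Psi|)$ in norm. After division by $k-1$, the remainder is $\tilde O(\ell/k)=\tilde O(1/m)$. This proves (a).

(b) Given $\gamma$, $K$ and the root, the cycle $c$ affects the mean of $G_3$ only through terms $b_j(U_{t+1})$ with $j\le8L$ and $t+1\in Q$. Those with $t=0$ have total mean $\tilde O(1/\bar k)$.

The others start at one of at most $k$ points $x\notin K$ with $x+1\in K$. For each such $x$ and each root, their mean is $\tilde O(1/\bar k)$. Unless the root is among $x+1,\dots,x+8L$, this mean is a function, determined by $(\gamma,K,x)$, of the number of $c$-steps from the root to $x+1$. That number is uniform by (F1). Averaging over the root gives a function of $(\gamma,K)$, with error $\tilde O(1/(k\bar k))$ for each $x$. The total error is small. #

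### 4.3 Proof of Theorem 2.1

**Proof:** (b) First let $h(u,v)=a(u)b(v)$ as above. Write $S-G=W_1-W_2-W_3$, where
$$W_1=S-G_1-\omega_kf_2,\qquad W_2=G_2-\omega_kf_2,\qquad W_3=G_3.$$
Put
$$Y=E[W_1|k]-E[W_2|\mathcal R]-E[W_3|\gamma,K].$$
This is a function of $Q$, since the last term depends only on $Q\cup\{0\}$ up to rotation. We have $S-G_1=S'-h(U_m,U_0)\mathbb 1\{k=1\}$, and $T$ is constant on $\{k=1\}$. So Propositions 3.5(b) and 4.4 give
$$\|E[S-G-Y|T]\|=\tilde O(1/m).$$

Next, $\operatorname{Var}Y=\tilde O(1/m)$. For $E[Y|k]=E[S-G|k]$, this bound follows from Proposition 3.5(c) and Lemma 4.3. Furthermore,
$$\|Y-E[Y|k]\|\le\sum_{i=2,3}\|E[W_i|Q]-E[W_i|k]\|.$$
Lemma 4.3 bounds the parts due to $G_2$ and $G_3$. The part due to $\omega_kf_2$ is $O(m^{-1/2})$, because $\omega_k=O(\ell)$, $E[f_2|Q]=(k-N)/(k-1)$ for $k\ge2$, and $\operatorname{Var}(N|k)=O(m)$.

Now apply parts (b), (a) and (c) of Proposition 4.2, in this order, to the three terms of
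$$\operatorname{Cov}(F,S)=\operatorname{Cov}\big(F,E[S-G-Y|T]\big)+\operatorname{Cov}\big(E[F|Q],Y\big)+\operatorname{Cov}(F,G).$$
Each term is $\tilde O(\sigma/\sqrt m)$, uniformly in $\psi$. Every polynomial score is a finite linear combination of products of non-constant Hermite polynomials, so (b) follows by linearity.

(a) The map $h\mapsto\|h\|\sqrt{e_m(h)}=\sup_\psi|\operatorname{Cov}(F,S)|/\sigma$ is a seminorm bounded by $\|h\|$. Polynomial scores are dense among all scores, so (b) implies (a).

(c) Recall that $d_{\rm C}=m-r$. By (1) and $m$-dependence, $\sigma^2\le(2m+1)\operatorname{Var}r=O(m\log m)$. It remains to show that $\operatorname{Cov}(r,S)$ has a positive limit.

By (F2), $\operatorname{Cov}(r,N|k)=0$. For $k\ge2$, a point $x\in K$ satisfies $\xi x=x$ and $R_x=1$ with probability $1/(m-1)$. Given this event, deleting $cx$ from $c$ and $\gamma_K$ shows that $r$ has mean $1+\bar r_{k-1}$. Hence
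$$\operatorname{Cov}(r,f_1|k)=\frac k{m-1}(1+\bar r_{k-1}-\bar r_k)=\ell+O(1/m).$$
Proposition 3.5(a),(c) and (6) now give
$$\operatorname{Cov}(r,S)=E[\ell\eta_k]-E[\ell H(I)/\lambda^2]+o(1).$$
The second expectation tends to $E[H(I)/\lambda]$. The first is $1/m$ times the expected sum of $a(u)a(v)$ over the adjacent pairs in $I$. This normalized sum converges in probability to $\int_Ia^2$. It is dominated by the uniformly integrable variables $m^{-1}\sum_ta(U_t)^2$. Therefore
$$\operatorname{Cov}(r,S)\longrightarrow E\Big[\int_Ia^2-\frac1\lambda\Big(\int_Ia\Big)^2\Big].$$
The limit is positive by the Cauchy–Schwarz inequality, since $a$ is not constant. #

## 5 Conclusions

For successive OPs and fixed lag-one scores, tests based on the frequencies of conjugacy classes of transcripts lose all their Pitman efficiency as the OPs grow. For Gaussian AR(1) alternatives, the optimal efficiency is $m^{-1+o(1)}$. Period classes, other bi-invariant distances, and even the full cycle type improve on the efficiency of the mean Cayley distance by at most a power of $\log m$. An efficient test based on the frequencies of long transcripts must therefore distinguish between conjugate transcripts.

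The bounds are asymptotic in $m$. They do not identify the best small length, and they leave the exact logarithmic factor open. Scores at higher lags, other coupling delays, and statistics that use the serial dependence of the distance series itself are not covered and remain for future research.
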